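# Sharp Lipschitz Bounds for Preference-Conditioned Returns and Policies under Smooth Tchebycheff Scalarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sweeping a preference vector is a reliable way to explore a Pareto front only if the solution responds moderately to the preference. For tabular multi-objective Markov decision processes (MOMDPs) under smooth Tchebycheff scalarization, Kubo, Nakanishi and Ishii proved that the optimal return is Lipschitz in the preference. Their constant is exponential in the inverse smoothing parameter $1/\tau$. We determine the optimal worst-case constant exactly. It is polynomial for two objectives. For three or more it is exponential, with at most one quarter of the known exponent. For every fixed MOMDP, however, the constant stays bounded as $\tau\to0$. The same holds for policies: Concave Mirror Descent Policy Iteration converges to an optimal policy that is jointly Lipschitz in the preference and in $\tau$, which answers a question left open by those authors. Finally, we improve the $O(1/k)$ suboptimality bound for this algorithm to $O(\log^2k/k^2)$, uniformly over preferences, and prove a matching lower bound.

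## 1 Introduction

When an agent has $m$ competing rewards, the goal of learning is a family of policies that covers the Pareto front [3]. Preference-conditioned methods index this family by a weight vector $\omega$ and represent it with one model. The regularity of the solution in $\omega$ then controls both the number of preferences that must be visited and the complexity of the function that the model must fit.

Kubo, Nakanishi and Ishii [1] studied this regularity for the smooth Tchebycheff (STCH) utility [2]. Their main theorem [1, Theorem 2.3] states that the optimal return is Lipschitz on the preferences whose entries are all at least $\delta$. If each return falls short of the utopia point by an amount in $[b,B]$, their proof gives the Euclidean constant
$$\frac{B+\tau}{\delta^2}\exp\Big(\frac{B-\delta b}{\tau}\Big).\tag{1}$$
They also introduced Concave Mirror Descent Policy Iteration (CMDPI), proved an $O(1/k)$ rate for it, and showed that each finite iterate is continuous in $\omega$.

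The bound (1) deteriorates quickly for small $\tau$, which is the regime where STCH approximates the Tchebycheff utility. It also concerns returns, whereas a preference-conditioned model outputs policies. The existence, selection and continuity of the limiting policy are listed as open in [1]. Our contributions are:

1. We give an exact formula for the worst-case Lipschitz constant. For $m\ge3$ and $\tau\to0$, the constant is asymptotic to $\frac{B}{2\sqrt2\,\delta}\exp\big(\frac{\sigma B-\delta b}{2\tau}\big)$, where $\sigma=(1-(m-2)\delta)/2$ (Theorem 3.1).
2. For each fixed MOMDP, we replace the exponential by a condition number that does not depend on $\tau$. No nondegeneracy assumption is needed (Theorem 3.2).
3. We identify the limiting policy of CMDPI and prove a Lipschitz bound of the same form for it (Theorem 4.2).
4. We show that the sharp preference-uniform rate of CMDPI is $\log^2k/k^2$ in utility, and $\log k/k$ in return and in policy (Theorem 4.3).

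## 2 Preliminaries

Products, quotients and logarithms of vectors are taken componentwise. An unlabelled norm is Euclidean.

### 2.1 Multi-objective discounted MDP

We use the setting of [1]. The state and action sets $\mathcal S,\mathcal A$ are finite, the kernel is $P$, the discount is $\gamma\in(0,1)$, and the rewards are $\mathbf r(s,a)\in\mathbb R^m$ with $m\ge2$. The initial distribution $p_0$ has full support. For $z\in\mathbb R^{\mathcal S\times\mathcal A}$, put
$$\rho_z(s)=\sum_az(s,a),\qquad (Ez)(s)=\rho_z(s)-\gamma\sum_{s',a'}P(s\mid s',a')z(s',a'),\qquad Rz=\frac1{1-\gamma}\sum_{s,a}z(s,a)\mathbf r(s,a).$$

The occupancy measures form the polytope $\mathcal M=\{\mu\ge0:E\mu=(1-\gamma)p_0\}$ [4]. Each $\mu\in\mathcal M$ is a probability vector with $\rho_\mu\ge\rho_{\min}:=(1-\gamma)\min_sp_0(s)$. It corresponds to exactly one stationary policy, $\pi_\mu(a\mid s)=\mu(s,a)/\rho_\mu(s)$, whose return is $J(\pi_\mu)=R\mu$. We write
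$$\mathcal J=R\mathcal M,\qquad T=\ker E,\qquad N=T\cap\ker R.$$
Norms of policies are taken in $\mathbb R^{\mathcal S\times\mathcal A}$.

### 2.2 Smooth Tchebycheff scalarization

Fix a utopia point $I$, and call $x=I-J$ the *shortfall* of a return $J$. We assume
$$X:=I-\mathcal J\subset[b,B]^m,\qquad 0\le b<B.$$
Every polytope in this box is the set $X$ of a one-state MOMDP: take one action with reward $(1-\gamma)(I-v)$ for each vertex $v$.

For $0<\delta<1/m$, let $\Omega_\delta=\{\omega:\sum_i\omega_i=1,\ \omega_i\ge\delta\ \forall i\}$. For $\tau>0$, define
$$F(x)=\sum_ie^{\omega_ix_i/\tau},\qquad u(J)=-\tau\log F(I-J),\qquad p_i=\frac{e^{\omega_ix_i/\tau}}{F(x)}.$$
We write $\mathbb E_p$, $\operatorname{Var}_p$ and $\|\cdot\|_{(p)}$ for the mean, variance and $L^2$ norm under the probability vector $p$. Differentiation gives
$$\nabla u=\omega p,\qquad-\nabla^2u=\tau^{-1}\big(\operatorname{diag}(\omega^2p)-(\omega p)(\omega p)^\top\big)\succeq0.\tag{2}$$
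Since $F$ is strongly convex on $X$, the utility has a unique maximizer $J^{\omega,\tau}$ in $\mathcal J$. This point is Pareto optimal because $\nabla u>0$.

### 2.3 Entropy geometry and mirror descent

The negative conditional entropy $\psi(\mu)=\langle\mu,\log\pi_\mu\rangle$ has gradient $\log\pi_\mu$. Its Bregman divergence is $D(\mu\mid\mu')=\langle\mu,\log(\pi_\mu/\pi_{\mu'})\rangle$ [1, 5]. CMDPI starts from a full-support policy $\pi_0$ with occupancy measure $\mu_0$ and iterates
$$\mu_{k+1}=\arg\max_{\mu\in\mathcal M}\ \langle\nabla u(R\mu_k),R\mu\rangle-L\,D(\mu\mid\mu_k),\qquad\pi_k^{\omega,\tau}=\pi_{\mu_k}.\tag{3}$$
Here $L>0$ is any relative smoothness constant. That is, for all $\omega\in\Omega_\delta$ and all positive $\mu,\mu'\in\mathcal M$,
$$u(R\mu')\ge u(R\mu)+\langle\nabla u(R\mu),R\mu'-R\mu\rangle-L\,D(\mu'\mid\mu).\tag{4}$$
Every $L\ge L_0:=\max_{s,a}\|\mathbf r(s,a)\|_1^2/(4\tau(1-\gamma)^4)$ qualifies ([1, Proposition D.1]; see also Appendix D).

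### 2.4 Two condition numbers

A vector $c$ *conforms* to $z$ if $c_iz_i>0$ whenever $c_i\ne0$. An *elementary vector* of a subspace is a nonzero member whose support is inclusion-minimal. We use the classical conformal decomposition [7, 8]: every vector $z$ in a subspace $V\subset\mathbb R^m$ is a sum of at most $m$ elementary vectors of $V$, each conforming to $z$.

**Definition 2.1.**

- Let $\kappa$ be the largest ratio $|c_i/c_j|$ between nonzero entries of an elementary vector of $\operatorname{span}(G-G)$, over all faces $G$ of $\mathcal J$, including $\mathcal J$ itself. If $\mathcal J$ is a point, set $\kappa=1$.
- Let $\chi\ge0$ be the least constant such that $\|z\|_1\le\chi\|Rz\|_\infty$ for every $z\in T$ to which no nonzero vector of $N$ conforms.

Both numbers depend only on the MOMDP. The first is the largest circuit imbalance [7] of a face. It is finite because elementary vectors with the same support are proportional.

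To see that $\chi$ is finite, take $z$ as in the definition. The vectors of $T$ conforming to $z$ form a closed cone that contains $z$ and meets $\ker R$ only at $0$. Compactness gives a finite constant on this cone. The cone depends only on the sign pattern of $z$, so there are finitely many such cones.

## 3 Lipschitz Continuity of the Optimal Return

### 3.1 The worst-case constant

Fix $m,\delta,\tau,b,B$. Let $\Lambda$ be the least number such that
$$\|J^{\omega,\tau}-J^{\omega',\tau}\|_\infty\le\Lambda\|\omega-\omega'\|_1\qquad(\omega,\omega'\in\Omega_\delta)$$
for every MOMDP with $X\subset[b,B]^m$. Using Euclidean norms instead changes this number by a factor of at most $m$. Put
$$\sigma=\frac{1-(m-2)\delta}2,\qquad\varphi(t)=\Big(B+\frac\tau t\Big)\exp\Big(\frac{tB-\delta b}{2\tau}\Big),\qquad M=\max\{\varphi(\delta),\varphi(\sigma)\}.$$
Note that $\sigma>\delta$.

**Theorem 3.1 (Optimal Lipschitz constant).**

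(a) *With $w=(x+\tau/\omega)h$,*
$$\Lambda=\max\ \frac1{2\omega_j}\left(|w_j-\mathbb E_pw|+\sqrt{\frac{1-p_j}{p_j}\operatorname{Var}_p(w)}\right).\tag{5}$$
*The maximum is over $x\in[b,B]^m$, $\omega\in\Omega_\delta$, $1\le j\le m$, and $h\in\mathbb R^m$ with $\sum_ih_i=0$ and $\|h\|_1=1$.*

(b) *If $m=2$, then $\dfrac{B+\tau/\delta}{4\delta}\le\Lambda\le\dfrac{B+\tau/\delta}{\delta}$.*

(c) *If $m\ge3$, then $\dfrac{M}{7\delta}\le\Lambda\le\dfrac{m^{1/4}M}{\delta}$. Moreover, as $\tau\to0$ with the other parameters fixed,*
$$\Lambda=(1+o(1))\,\frac{B}{2\sqrt2\,\delta}\exp\Big(\frac{\sigma B-\delta b}{2\tau}\Big).$$

*The lower bounds already hold for MOMDPs with one state and two actions.*

Since $\sigma\le1/2$, the exponent in (c) is at most one quarter of the exponent in (1).

### 3.2 A fixed MOMDP at all smoothing levels

The hard instances in Theorem 3.1(c) change with $\tau$. The next result shows that they must.

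**Theorem 3.2 (No blow-up as $\tau\to0$).** *For all $\omega,\omega'\in\Omega_\delta$ and $\tau,\tau'\in(0,\bar\tau]$,*
$$\|J^{\omega,\tau}-J^{\omega',\tau'}\|_\infty\le\frac{m\kappa}\delta\left[\Big(B+\frac{\bar\tau}\delta\Big)\|\omega-\omega'\|_1+\sqrt m\,|\tau-\tau'|\right].\tag{6}$$
*In particular, $J^{\omega,0}=\lim_{\tau\to0}J^{\omega,\tau}$ exists, and (6) holds for $\tau,\tau'\in[0,\bar\tau]$.*

A single MOMDP attains the dependence on $\delta$ and $\tau$ in the preference term. Let $X=\{(1+s,1-s,1):|s|\le1/2\}$, so that $\kappa=1$. Near $\omega_1=\omega_2$, the optimizer is
$$s=\frac{\omega_2-\omega_1+\tau\log(\omega_2/\omega_1)}{\omega_1+\omega_2}.$$
Differentiate in the direction $(\frac12,-\frac12,0)$ and let $\omega_1=\omega_2\downarrow\delta$. The Lipschitz constant on $\Omega_\delta$ is then seen to be at least $(1+\tau/\delta)/(2\delta)$.

Although $\delta$ cannot be removed from the bound, one value of it suffices for coverage.

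**Corollary 3.3 (Coverage).** *Suppose $b>0$. There is $\delta_0>0$ such that, for every $\tau>0$, the set $\{J^{\omega,\tau}:\omega\in\Omega_{\delta_0}\}$ is the whole Pareto front. For each $\varepsilon\in(0,1)$, a single set of $O(\varepsilon^{-(m-1)})$ preferences yields an $\varepsilon$-net of the front for all $\tau\in(0,1]$. Both $\delta_0$ and the implied constant are independent of $\tau$ and $\varepsilon$.*

The results of this section are proved in Appendices A–C.

## 4 Mirror-Descent Policy Iteration across Preferences

### 4.1 From returns to policies

Many policies can have the same return. We select the one closest to the initialization:
$$\hat\mu(y)=\arg\min\{D(\mu\mid\mu_0):\mu\in\mathcal M,\ R\mu=y\},\qquad\hat\pi(y)=\pi_{\hat\mu(y)}\qquad(y\in\mathcal J).$$
For uniform $\pi_0$, this is the maximum causal entropy policy [16] with return $y$. The Lagrange multipliers of this problem diverge at the boundary of $\mathcal J$, where Pareto-optimal points typically lie. The selection is nevertheless Lipschitz on all of $\mathcal J$.

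**Proposition 4.1 (Proof in Appendix D).** *The minimizer $\hat\mu(y)$ is unique. With $K=2\chi/((1-\gamma)^2\rho_{\min}^2)$, we have for all $y,y'\in\mathcal J$*
$$\max\big\{\|\hat\mu(y)-\hat\mu(y')\|_1,\ \|\hat\pi(y)-\hat\pi(y')\|_1\big\}\le K\|y-y'\|_\infty.$$
*Replacing $\pi_0$ by $\pi_0'$ moves $\hat\pi(y)$ by at most $2\|\log(\pi_0/\pi_0')\|_\infty/((1-\gamma)^2\rho_{\min})$ in $\ell_1$.*

**Theorem 4.2 (The limiting policy; proof in Appendix E).** *The CMDPI policies converge to the optimal policy $\pi_\infty^{\omega,\tau}=\hat\pi(J^{\omega,\tau})$, which does not depend on $L$. For a common initialization $\pi_0$, all $\omega,\omega'\in\Omega_\delta$, and all $\tau,\tau'\in(0,\bar\tau]$,*
$$\|\pi_\infty^{\omega,\tau}-\pi_\infty^{\omega',\tau'}\|_1\le\frac{Km\kappa}\delta\left[\Big(B+\frac{\bar\tau}\delta\Big)\|\omega-\omega'\|_1+\sqrt m\,|\tau-\tau'|\right].$$
*If instead $\pi_0$ is a continuous full-support function of $\omega$, then $\pi_\infty^{\omega,\tau}$ is continuous in $\omega$.*

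### 4.2 The sharp convergence rate

A preference-conditioned model must be accurate at all preferences at once, so we measure the error uniformly in $\omega$. Fix $\tau$, $L$ and $\pi_0$, and let $\Delta_k^\omega=u(J^{\omega,\tau})-u(J(\pi_k^{\omega,\tau}))$.

**Theorem 4.3 (Proof in Appendix F).**

(a) *There is a constant $C$, depending only on the MOMDP and on $I,\delta,\tau,L,\pi_0$, such that for all $k\ge2$ and $\omega\in\Omega_\delta$,*
$$\Delta_k^\omega\le\frac{C\log^2k}{k^2},\qquad\|J(\pi_k^{\omega,\tau})-J^{\omega,\tau}\|\le\frac{C\log k}k,\qquad\|\pi_k^{\omega,\tau}-\pi_\infty^{\omega,\tau}\|_1\le\frac{C\log k}k.$$

(b) *The logarithms can be deleted if $C$ is allowed to depend on $\omega$.*

(c) *There is an MOMDP with one state, three actions and three objectives for which all three bounds in (a) are tight. Precisely, fix any $\delta<1/3$ and any admissible $\tau,L,\pi_0$. Then, for every sufficiently large $k$, some $\omega\in\Omega_\delta$ satisfies the three reverse inequalities with a positive constant independent of $k$.*

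## 5 Related Work

**Regularity of preference sweeping.** The closest work is [1], from which we take the setting and the algorithm. Its Lipschitz proof compares global derivative bounds for $F$. Ours differentiates the optimality condition on each face. Jiang and coauthors [9, 10] study weight-to-front maps in order to steer the weights. For the nonsmooth Tchebycheff utility, [10] obtains a bi-Lipschitz chart. It assumes that all objectives are active and that a constraint qualification, strict complementarity and a second-order condition hold. We assume none of these.

**Exponential losses and scaled projections.** Over a polytope, minimizers of the exponential loss converge to the lexicographic optimum; see Abernethy, Schapire and Syed [11] and the references there. This identifies $J^{\omega,0}$. They also show that convergence from the third sorted coordinate onward can be arbitrarily slow on line segments, a precedent for the dichotomy in Theorem 3.1. The boundedness of diagonally weighted projections, uniformly in the weights, is due to Dikin, Stewart and Todd [12, 13], with nondiagonal extensions in [14]. That principle and its circuit form [7] underlie Appendices C and D. Straszak and Vishnoi [15] prove roughly square-root stability, with polynomial constants, for Shannon maximum entropy distributions. Proposition 4.1 concerns conditional entropy and gives a linear modulus with an instance-dependent constant.

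**Limits and rates of mirror descent.** The $O(1/k)$ bound in [1] comes from relative smoothness [6]. It is well known that mirror descent selects a Bregman projection of its initialization [17]. Müller and Cayci [18] prove this for the natural policy gradient flow with a scalar reward, and Li and Wei [19] study policy convergence of policy mirror descent. Our concern is how the limit varies with the preference. Approximate dual solutions of logarithmic norm, which we use in Appendix F, appear in [15]. For a fixed Sinkhorn instance, Wang proved an $O(\log k/k)$ rate and then removed the logarithm by a local analysis [20]. Theorem 4.3(a) and (b) follow a similar pattern, while (c) shows that our logarithm is necessary for uniformity.

## 6 Conclusion and Future Work

The sensitivity of STCH returns to the preference is given exactly by (5) in the worst case, and it stays bounded as $\tau\to0$ on each MOMDP. CMDPI converges uniformly to a Lipschitz preference-conditioned optimal policy, at the sharp rate $\log k/k$.

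Two questions remain. (i) Which structured MOMDPs have polynomially bounded $\kappa$ and $\chi$? (ii) Does the rate in Theorem 4.3 persist when the update (3) is solved inexactly?

# Appendix

## A Differentiating the STCH Optimizer Map

**Lemma A.1.** *Let $(\omega(t),\tau(t))$, $t\in[0,1]$, be an affine path in $\Omega_\delta\times(0,\infty)$, and let $x(t)$ be the optimal shortfall. Then $x(\cdot)$ is Lipschitz. Let $G$ be the face of $X$ whose relative interior contains $x(t)$, and put $V=\operatorname{span}(G-G)$ and $w=(x+\tau/\omega)\dot\omega$. For almost every $t$, we have $\dot x\in V$ and*
$$\mathbb E_p[\omega c]=0,\qquad\mathbb E_p\big[\omega c\,(\omega\dot x+w-\dot\tau\log p)\big]=0\qquad\text{for all }c\in V.\tag{7}$$

*Proof.* Write $F_t$ for $F$ along the path. By compactness, the $F_t$ have a common strong convexity modulus $\alpha>0$ on $X$, and $\nabla F_t(x)$ is Lipschitz in $t$ uniformly over $x\in X$. The optimality conditions at $x=x(t)$ and $x'=x(t')$ give
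$$\alpha\|x-x'\|^2\le\langle\nabla F_t(x)-\nabla F_t(x'),x-x'\rangle\le\langle\nabla F_{t'}(x')-\nabla F_t(x'),x-x'\rangle.$$
Hence $x(\cdot)$ is Lipschitz, as in [1], and so is differentiable almost everywhere.

For each face $G$, let $A_G=\{t:x(t)\in\operatorname{ri}G\}$. These finitely many sets partition $[0,1]$, and each has at most countably many isolated points. So almost every $t$ is both a point of differentiability and an accumulation point of its own set $A_G$.

On $A_G$, we have $x(t)\in G$, and optimality gives
$$\sum_ic_i\,\omega_ie^{\omega_ix_i/\tau}=0\qquad(c\in V).$$
This is the first identity in (7). Taking difference quotients along $A_G$ shows that $\dot x\in V$ and that the displayed sum has derivative zero. The second identity now follows from
$$\tau\frac d{dt}\log\big(\omega_ie^{\omega_ix_i/\tau}\big)=\omega_i\dot x_i+w_i-\dot\tau\big(\log p_i+\log F_t(x)\big).$$
The term $\log F_t(x)$ drops out by the first identity. ∎

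## B Proof of Theorem 3.1

Let $\Gamma$ denote the expression maximized in (5). Write $\bar w=w-\mathbb E_pw$ and $s_j=\sqrt{(1-p_j)/p_j}$. With $e_j$ the $j$th basis vector, put $\zeta=(e_j/p_j-\mathbf 1)/s_j$. Then $\mathbb E_p\zeta=0$, $\|\zeta\|_{(p)}=1$ and $\zeta_j=s_j$. Every $v$ with $\mathbb E_pv=0$ therefore satisfies
$$|v_j|=s_j|\mathbb E_p[v\zeta]|\le s_j\|v\|_{(p)}.\tag{8}$$

**(1) Upper bound in (a).** Apply Lemma A.1 to the segment from $\omega$ to $\omega'$, with $\tau$ fixed. Put $y=\omega\dot x$ and take $c=\dot x$ in (7). This gives $\mathbb E_py=0$ and $\mathbb E_p[y(y+\bar w)]=0$. The latter says that
$$\|y+\bar w/2\|_{(p)}=\|\bar w\|_{(p)}/2.$$
Applying (8) to $y+\bar w/2$ yields $|y_j|\le\frac12\big(|\bar w_j|+s_j\|\bar w\|_{(p)}\big)$. By homogeneity in $\dot\omega$, we get $\|\dot x\|_\infty\le(\max\Gamma)\|\dot\omega\|_1$. Integration gives $\Lambda\le\max\Gamma$.

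**(2) Lower bound in (a).** Since $\Gamma$ is continuous, it suffices to prove $\Lambda\ge\Gamma$ when $x\in(b,B)^m$ and every $\omega_i>\delta$. Replacing $h$ by $-h$ if necessary, assume $\bar w_j\le0$. The vector $w$ has entries of both signs, so $\bar w\ne0$. Define
$$y=\tfrac12\big(\|\bar w\|_{(p)}\,\zeta-\bar w\big),\qquad c=y/\omega.$$
Then $\mathbb E_py=0$, $\mathbb E_p[y(y+w)]=0$ and $c_j=\Gamma>0$.

Let $X=\{x+sc:|s|\le s_0\}$, with $s_0>0$ small enough that $X\subset[b,B]^m$. This segment comes from a one-state, two-action MOMDP. Since $\mathbb E_p[\omega c]=0$, the optimizer at $\omega$ is $x$.

The function $s\mapsto F(x+sc)$ has positive second derivative. By the implicit function theorem, the optimizer at $\omega+th$ is $x+s(t)c$ for small $t$, with $s(\cdot)$ smooth. Differentiating as in Lemma A.1 gives $\mathbb E_p[y(s'(0)y+w)]=0$, so $s'(0)=1$. Hence $\Lambda\ge c_j=\Gamma$.

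**(3) Two objectives.** For $m=2$, we have $\Gamma=(1-p_j)|w_1-w_2|/\omega_j$ and $|w_1-w_2|\le B+\tau/\delta$. This proves the upper bound in (b). For the lower bound, take $x=(B,B)$, $\omega_1=\delta$, $h=(\frac12,-\frac12)$ and $j=1$. Then $p_1\le\frac12$ and $|w_1-w_2|\ge(B+\tau/\delta)/2$.

**(4) Upper bounds for $m\ge3$.** Put $q_i=e^{\omega_ix_i/\tau}$, $q_{-i}=\sum_{l\ne i}q_l$ and $a_i=q_iq_{-i}/(q_i+q_{-i})$. Then $p_i(1-p_i)/p_j=a_i/q_j$ and $q_j\ge e^{\delta b/\tau}$. The triangle inequality for standard deviations gives
$$s_j\|\bar w\|_{(p)}\le e^{-\delta b/(2\tau)}\sum_i|h_i|\Big(B+\frac\tau{\omega_i}\Big)\sqrt{a_i}.\tag{9}$$
We bound the coefficient of $|h_i|$ on the right in two cases.

- If $\omega_i\le\sigma$, use $a_i\le q_i\le e^{\omega_iB/\tau}$. The coefficient is at most $\varphi(\omega_i)$. This is at most $M$ because $(\log\varphi)''(t)=t^{-2}-(t+\tau/B)^{-2}>0$.
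- If $\omega_i>\sigma$, use $\omega_i+\omega_l\le2\sigma$ for $l\ne i$. This gives $a_i\le\frac12\sqrt{q_iq_{-i}}\le\sqrt m\,e^{\sigma B/\tau}$. The coefficient is at most $m^{1/4}\varphi(\sigma)$.

By (8), $\Gamma\le s_j\|\bar w\|_{(p)}/\delta$. Hence $\Lambda\le m^{1/4}M/\delta$.

For the asymptotic bound, convexity in the remaining weights gives
$$q_{-i}\le e^{(2\sigma-\omega_i)B/\tau}+(m-2)e^{\delta B/\tau}.$$
The function $(q,q')\mapsto qq'/(q+q')$ is increasing and $1$-Lipschitz in each variable, and is at most $\frac12\sqrt{qq'}$. Therefore, uniformly in $x$, $\omega$ and $i$,
$$a_i\le\tfrac12e^{\sigma B/\tau}+(m-2)e^{\delta B/\tau}=\big(\tfrac12+o(1)\big)e^{\sigma B/\tau}.$$
Also $|\bar w_j|\le\|w\|_1\le B+\tau/\delta$. Substituting both estimates and (9) into (5) gives
$$\Lambda\le\frac{B+\tau/\delta}{2\delta}\Big(1+\big(2^{-1/2}+o(1)\big)e^{(\sigma B-\delta b)/(2\tau)}\Big).$$
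Since $\sigma B>\delta b$, this is the required asymptotic upper bound.

**(5) Lower bounds for $m\ge3$.** For $t\in\{\delta,\sigma\}$, take
$$\omega=(t,2\sigma-t,\delta,\dots,\delta),\qquad x=(B,B,b,\dots,b),\qquad h=(e_1-e_2)/2,\qquad j=3.$$
Then $p_3\le p_1\le p_2$, so $p_1\le\frac12$ and $p_3\le\frac13$. Moreover, $p_1/p_3=e^{(tB-\delta b)/\tau}$. We have $w_1=(B+\tau/t)/2$, and all other entries of $w$ are nonpositive. Thus
$$\operatorname{Var}_p(w)=\sum_{i<l}p_ip_l(w_i-w_l)^2\ge p_1(1-p_1)w_1^2.$$
It follows that $\Gamma\ge\varphi(t)/(4\sqrt3\,\delta)\ge\varphi(t)/(7\delta)$.

For $t=\sigma$, we have exactly $\operatorname{Var}_p(w)=2p_1w_1^2$ and $\bar w_3=0$. Hence $\Gamma=\sqrt{1-p_3}\,\varphi(\sigma)/(2\sqrt2\,\delta)$. Since $p_3\to0$ as $\tau\to0$, this matches the asymptotic upper bound. ∎

## C Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Apply Lemma A.1 to the segment joining the two parameter pairs, and fix $t$ at which its conclusion holds. Write $\dot x$ as a sum of at most $m$ elementary vectors of $V$ conforming to $\dot x$. Let $c$ be one of them. The sum has no cancellation, so $c_i^2\le c_i\dot x_i$ for every $i$.

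Choose $l$ in the support of $c$ with $p_l$ largest. By both identities in (7),
$$\|\omega c\|_{(p)}^2\le\mathbb E_p[\omega c\cdot\omega\dot x]=-\mathbb E_p\big[\omega c\,\big(w+\dot\tau\log(p_l/p)\big)\big].$$
On the support of $c$, we have $p_i\le p_l$. There we also have $p_i\log^2(p_l/p_i)\le p_l$, because $s\log^2(1/s)\le1$ on $(0,1]$. Cauchy–Schwarz over this support gives
$$\sqrt{p_l}\,\delta|c_l|\le\|\omega c\|_{(p)}\le\sqrt{p_l}\,\big(\|w\|+\sqrt m\,|\dot\tau|\big).$$
The factor $\sqrt{p_l}$, which may be exponentially small, cancels.

Now use $\|c\|_\infty\le\kappa|c_l|$ and $\|w\|\le(B+\bar\tau/\delta)\|\dot\omega\|_1$. Summing over the elementary vectors and integrating in $t$ proves (6). The extension to $\tau=0$ follows from the Cauchy criterion. ∎

*Proof of Corollary 3.3.* Every Pareto-optimal point of a polytope has a strictly positive outer normal $\lambda$ [1, Lemma A.2]. The normal cone is constant on the relative interior of each face, so finitely many such normals suffice for the whole front. Let $\beta>0$ be the smallest ratio $\lambda_i/\lambda_j$ among them.

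Fix a Pareto-optimal point $I-x$ and its normal $\lambda$. Each map $t\mapsto te^{tx_i/\tau}$ is an increasing bijection of $(0,\infty)$. Following [1, Proposition A.3], define $\omega$ by
$$\omega_ie^{\omega_ix_i/\tau}=c\lambda_i.$$
As $c$ ranges over $(0,\infty)$, the sum $\sum_i\omega_i$ increases continuously from $0$ to $\infty$. Choose $c$ so that the sum is $1$. Then $\nabla u(I-x)$ is a positive multiple of $\lambda$, so $J^{\omega,\tau}=I-x$.

For any $i$ and $j$, either $\omega_ix_i\ge\omega_jx_j$, or the defining equations give $\omega_i/\omega_j\ge\lambda_i/\lambda_j$. Hence
$$\omega_i/\omega_j\ge\min\{x_j/x_i,\ \lambda_i/\lambda_j\}.\tag{10}$$
Some $\omega_j$ is at least $1/m$, so $\delta_0=\min\{b/B,\beta\}/m$ works. The last claim follows by applying (6) to a grid of mesh proportional to $\varepsilon$ in the $(m-1)$-dimensional simplex $\Omega_{\delta_0}$. ∎

## D Proof of Proposition 4.1

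**(1) Strong convexity and positivity.** At a positive $\mu\in\mathcal M$, the Hessian of $\psi$ is
$$Q(z,z')=\sum_{s,a}\frac{z(s,a)z'(s,a)}{\mu(s,a)}-\sum_s\frac{\rho_z(s)\rho_{z'}(s)}{\rho_\mu(s)}.$$
For $z\in T$, the equation $Ez=0$ gives $\|\rho_z\|_1\le\gamma\|z\|_1$. By Cauchy–Schwarz and $\sum\mu=1$,
$$Q(z,z)=\sum_{s,a}\frac{\big(z(s,a)-\pi_\mu(a\mid s)\rho_z(s)\big)^2}{\mu(s,a)}\ge\big(\|z\|_1-\|\rho_z\|_1\big)^2\ge(1-\gamma)^2\|z\|_1^2.\tag{11}$$
By continuity, $\psi$ is $(1-\gamma)^2$-strongly convex in $\ell_1$ on all of $\mathcal M$. Hence $\hat\mu(y)$ is unique.

This also verifies (4) for $L\ge L_0$. Indeed, the second derivative of $-u\circ R$ in a direction $z\in T$ is $\tau^{-1}\operatorname{Var}_p(\omega Rz)\le\|Rz\|_1^2/(4\tau)\le L_0Q(z,z)$.

Next, consider minimizing $\psi$ plus a linear function over a closed convex subset of $\mathcal M$ that contains a positive point. The minimizer must be positive. Otherwise the directional derivative toward the positive point would be $-\infty$, since $t\log t$ has slope $-\infty$ at zero and $\rho_\mu\ge\rho_{\min}$.

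This applies to the iterates (3). It also applies to $\hat\mu(y)$ for $y\in\operatorname{ri}\mathcal J=R(\operatorname{ri}\mathcal M)$, because $\operatorname{ri}\mathcal M$ consists of the positive occupancy measures.

**(2) The derivative in the relative interior.** For $y\in\operatorname{ri}\mathcal J$, the point $\mu=\hat\mu(y)$ is characterized by feasibility and $\nabla\psi(\mu)-\nabla\psi(\mu_0)\perp N$. By (11) and the implicit function theorem, $\hat\mu$ is smooth on $\operatorname{ri}\mathcal J$. Its derivative $z$ in a direction $\dot y\in RT$ satisfies
$$z\in T,\qquad Rz=\dot y,\qquad Q(z,c)=0\quad\text{for all }c\in N.$$

We compare $z$ with a diagonally weighted projection. Let $z^0$ minimize $\sum(z^0)^2/\mu$ subject to $z^0\in T$ and $Rz^0=\dot y$. Then $\sum z^0c/\mu=0$ for every $c\in N$. No nonzero vector of $N$ can therefore conform to $z^0$, so $\|z^0\|_1\le\chi\|\dot y\|_\infty$.

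Take $c=z-z^0\in N$. Both $Q(z,c)$ and the diagonal part of $Q(z^0,c)$ vanish, so
$$(1-\gamma)^2\|c\|_1^2\le Q(c,c)=-Q(z^0,c)=\sum_s\frac{\rho_{z^0}(s)\rho_c(s)}{\rho_\mu(s)}\le\frac{\gamma^2}{\rho_{\min}}\|z^0\|_1\|c\|_1.$$
Since $(1-\gamma)^2\rho_{\min}+\gamma^2\le1$, we obtain
$$\|z\|_1\le K_0\|\dot y\|_\infty,\qquad K_0:=\frac{\chi}{(1-\gamma)^2\rho_{\min}}.$$
Thus $\hat\mu$ is $K_0$-Lipschitz on the convex set $\operatorname{ri}\mathcal J$.

**(3) The boundary.** Let $\tilde\mu$ be the Lipschitz extension to $\mathcal J$ of the restriction of $\hat\mu$ to $\operatorname{ri}\mathcal J$. Fix $y\in\mathcal J$. For $t\in(0,1]$, the point $y_t=(1-t)y+tR\mu_0$ lies in $\operatorname{ri}\mathcal J$. Minimality and convexity give
$$D(\hat\mu(y_t)\mid\mu_0)\le D\big((1-t)\hat\mu(y)+t\mu_0\mid\mu_0\big)\le(1-t)D(\hat\mu(y)\mid\mu_0).$$
Letting $t\to0$ shows that $\tilde\mu(y)$ is feasible and optimal at $y$. By uniqueness, $\tilde\mu(y)=\hat\mu(y)$.

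**(4) Policies and initializations.** The identity $\rho_\mu(\pi_\mu-\pi_{\mu'})=(\mu-\mu')+\pi_{\mu'}(\rho_{\mu'}-\rho_\mu)$ gives
$$\|\pi_\mu-\pi_{\mu'}\|_1\le2\|\mu-\mu'\|_1/\rho_{\min}.$$
This proves the first bound, with $K=2K_0/\rho_{\min}$.

Finally, let $\mu$ and $\mu'$ be the selections at the same $y$ for $\pi_0$ and $\pi_0'$. The two objectives differ by the linear function with coefficients $\log(\pi_0/\pi_0')$. Adding their strong convexity inequalities gives
$$(1-\gamma)^2\|\mu-\mu'\|_1^2\le\|\log(\pi_0/\pi_0')\|_\infty\|\mu-\mu'\|_1,$$
which yields the second bound. ∎

## E Proof of Theorem 4.2

Suppress $\omega$ and $\tau$, and write
$$\eta=1/L,\qquad J_k=R\mu_k,\qquad g_k=\nabla u(J_k),\qquad\theta_k=\eta\sum_{j<k}g_j,$$
$$J^\star=J^{\omega,\tau},\qquad\mu^\star=\hat\mu(J^\star),\qquad d_k=J^\star-J_k,\qquad D_k=D(\mu^\star\mid\mu_k).$$

The iterates are positive, so optimality in (3) reads
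$$\nabla\psi(\mu_{k+1})-\nabla\psi(\mu_k)-\eta R^\top g_k\perp T.\tag{12}$$
Sum (12) and use the three-point identity for Bregman divergences. For $j\le k$ and $\mu\in\mathcal M$, this gives
$$D(\mu\mid\mu_j)=D(\mu\mid\mu_k)+D(\mu_k\mid\mu_j)+\langle\theta_k-\theta_j,R\mu-J_k\rangle.\tag{13}$$
Taking $j=0$ and restricting to $R\mu=J_k$ shows that
$$\mu_k=\hat\mu(J_k).\tag{14}$$

Next, apply (13) to consecutive indices, and use (4) and the concavity of $u$. This gives the standard inequality [6]
$$D(\mu\mid\mu_k)-D(\mu\mid\mu_{k+1})\ge\eta\big(u(R\mu)-u(J_{k+1})\big).$$
Choose $\mu=\mu_k$ and then $\mu=\mu^\star$. Since $D_0\le\|\log\pi_0\|_\infty$ and $\Delta_0\le B$, we get
$$\Delta_{k+1}\le\Delta_k,\qquad D_k-D_{k+1}\ge\eta\Delta_{k+1},\qquad\sum_{k\ge0}\Delta_k\le B+L\|\log\pi_0\|_\infty.\tag{15}$$

On $X$, the function $F$ is $(\delta/\tau)^2$-strongly convex and at most $me^{B/\tau}$. Using $\log t\ge1-1/t$, we obtain
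$$\Delta_k\ge\tau\,\frac{F(I-J_k)-F(I-J^\star)}{F(I-J_k)}\ge\frac{\delta^2e^{-B/\tau}}{2m\tau}\|d_k\|^2.\tag{16}$$

By (15) and (16), $J_k\to J^\star$. By (14) and Proposition 4.1, $\pi_k\to\hat\pi(J^\star)$. Composing Proposition 4.1 with Theorem 3.2 proves the Lipschitz bound. The last statement of Proposition 4.1 handles a continuously varying initialization. ∎

## F Proof of Theorem 4.3

We keep the notation of Appendix E and put $g^\star=\nabla u(J^\star)$. Constants denoted by $C$ have the dependence allowed in part (a) and may change from line to line.

### F.1 The uniform upper bound

Fix a horizon $n\ge2$.

**(1) A dual vector of logarithmic size.** The function $\Phi(y)=D(\hat\mu(y)\mid\mu_0)$ is convex on $\mathcal J$, being a partial minimum of a convex function. For $t,t'\in[0,1]$,
$$|t\log t-t'\log t'|\le(1+\log n)|t-t'|+1/n.$$
To see this, integrate $|1+\log s|\le1+\log n+\log^+(1/(ns))$. The last term has integral $1/n$ over $[0,1]$.

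Apply this estimate to each term of
$$D(\mu\mid\mu_0)=\sum\mu\log\mu-\sum\rho_\mu\log\rho_\mu-\langle\mu,\log\pi_0\rangle.$$
Together with Proposition 4.1, it gives
$$|\Phi(y)-\Phi(y')|\le\ell\|y-y'\|+C/n,\qquad\ell=C\log n.$$

The function $\tilde\Phi(y)=\min_{y'\in\mathcal J}\{\Phi(y')+\ell\|y-y'\|\}$ is convex and $\ell$-Lipschitz on $\mathbb R^m$. It satisfies $\Phi-C/n\le\tilde\Phi\le\Phi$ on $\mathcal J$. Let $\vartheta$ be a subgradient of $\tilde\Phi$ at $J^\star$. Then $\|\vartheta\|\le\ell$ and
$$\Phi(J^\star)-\Phi(J_k)\le\langle\vartheta,d_k\rangle+C/n.$$
By (13) and (14), the left side equals $D_k+\langle\theta_k,d_k\rangle$. Hence
$$D_k+\langle\theta_k-\vartheta,d_k\rangle\le C/n.\tag{17}$$

**(2) Removing the linear drift.** Let $\nu=1/\omega$. By (2), every gradient $g$ of $u$ satisfies $\langle g,\nu\rangle=1$. Put
$$\lambda=\langle\vartheta,\nu\rangle,\qquad\xi_k=\theta_k-\vartheta-(k\eta-\lambda)g^\star.$$
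Then
$$\xi_k\perp\nu,\qquad\xi_{k+1}=\xi_k+\eta(g_k-g^\star),\qquad|\lambda|+\|\xi_0\|\le C\log n.$$
Optimality of $J^\star$ and concavity of $u$ give $0\le\langle g^\star,d_k\rangle\le\Delta_k$. So (17) implies
$$D_k+\langle\xi_k,d_k\rangle\le C/n+C\Delta_k\log n.\tag{18}$$

**(3) A potential function.** Let $p^\star$ be the value of $p$ at the optimum, and set
$$H=-\nabla^2u(J^\star),\qquad W=\tau\operatorname{diag}\big(1/(\omega^2p^\star)\big).$$
The eigenvalues of $W$ lie in $[\tau,\ \tau me^{B/\tau}/\delta^2]$. By (2), $WHd=d-\langle g^\star,d\rangle\nu$ for every $d$. Since $\xi_k\perp\nu$, it follows that
$$\xi_k^\top WHd_k=\langle\xi_k,d_k\rangle.$$

The derivatives of $u$ up to order three are bounded on $\mathcal J$, uniformly over $\Omega_\delta$. Taylor's theorem and (16) therefore give
$$\|g_k-g^\star-Hd_k\|\le C\Delta_k,\qquad\|g_k-g^\star\|^2\le C\Delta_k.$$
For $Y_k=\xi_k^\top W\xi_k$, expanding the square now yields
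$$Y_{k+1}\le Y_k+2\eta\langle\xi_k,d_k\rangle+C\Delta_k\big(\sqrt{Y_k}+1\big).$$

Put $U_k=Y_k+2\eta\sum_{j<k}D_j$. Using (18) and $\sqrt{Y_k}\le1+Y_k$, we get
$$U_{k+1}\le(1+C\Delta_k)U_k+C/n+C\Delta_k\log n.$$
We have $U_0\le C\log^2n$, and $\sum_k\Delta_k\le C$ by (15). Iterating the inequality $n$ times gives $U_n\le C\log^2n$.

**(4) Conclusion.** By (15), $D_j\ge\eta(n-j)\Delta_n$ for $j<n$. Therefore
$$\eta^2n^2\Delta_n\le2\eta\sum_{j<n}D_j\le U_n\le C\log^2n.$$
This is the utility bound. The return bound follows from (16). The policy bound then follows from (14) and Proposition 4.1. ∎

### F.2 A fixed preference

The function $\mu\mapsto D(\mu^\star\mid\mu)$ involves $\log\pi_\mu(a\mid s)$ only where $\mu^\star(s,a)>0$. It is therefore smooth near $\mu^\star$, and it vanishes at $\mu^\star$. For large $k$, Proposition 4.1, (14) and (16) give
$$D_k\le C_\omega\|\mu_k-\mu^\star\|_1\le C'_\omega\sqrt{\Delta_k}.$$

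By (15), there is $c>0$ with $D_k\ge D_{k+1}+cD_{k+1}^2$ for large $k$. If some $D_k$ is zero, the iterates are optimal from then on. Otherwise, for large $k$,
$$\frac1{D_{k+1}}-\frac1{D_k}\ge\frac c{1+cD_0},$$
so $D_k=O(1/k)$. Since $\eta k\Delta_{2k}\le D_k$ and $\Delta_k$ is nonincreasing, $\Delta_k=O(1/k^2)$. The return and policy bounds follow as before. ∎

### F.3 The lower bound

**(1) The instance.** Take one state and actions $0,1,2$. Choose the rewards so that a policy playing actions $1$ and $2$ with probabilities $q=(q_1,q_2)$ has shortfall
$$x(q)=(2,2,2)+q_1v_1+q_2v_2,\qquad v_1=(1,-1,0),\qquad v_2=(2,-1,-1).$$

For small $\varepsilon>0$, let $q^\varepsilon=(0,\varepsilon)$. As in Appendix C, choose a preference $\omega^\varepsilon$ for which $\omega_ie^{\omega_ix_i(q^\varepsilon)/\tau}$ does not depend on $i$. By (10) with $\lambda=\mathbf 1$, we have $\omega^\varepsilon\to\mathbf 1/3$ as $\varepsilon\to0$. In particular, $\omega^\varepsilon\in\Omega_\delta$ for small $\varepsilon$.

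Let $f(q)=-u(I-x(q))$ at this preference. Since $v_1,v_2\perp\mathbf 1$, we have $\nabla f(q^\varepsilon)=0$. Since $v_1$ and $v_2$ are linearly independent, $q^\varepsilon$ is the unique optimal policy. By (2),
$$A_\varepsilon:=\nabla^2f(q^\varepsilon)\longrightarrow\frac1{27\tau}\begin{pmatrix}2&3\\3&6\end{pmatrix}\qquad(\varepsilon\to0).$$
Write the second row of $A_\varepsilon^{-1}$ as $(-c_1,c_2)$. Then $c_1\to27\tau$ and $c_2\to18\tau$. For small $\varepsilon$, both are positive and bounded, and $c_1-c_2\ge8\tau$.

**(2) A constraint on the trajectory.** Run CMDPI at $\omega^\varepsilon$, and let $q^{(k)}$ be the action probabilities at step $k$. For $l=1,2$, put $z^{(k)}_l=\log(\pi_k(l)/\pi_k(0))$. By (12) and Taylor's theorem,
$$z^{(k+1)}-z^{(k)}=-\eta\nabla f(q^{(k)})=-\eta A_\varepsilon(q^{(k)}-q^\varepsilon)+O\big(\|q^{(k)}-q^\varepsilon\|^2\big).$$
By (15) and (16), the norms of the error terms sum to at most $C$, uniformly in $\varepsilon$. Sum over the steps and apply the second row of $A_\varepsilon^{-1}$. This gives
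$$-c_1z^{(k)}_1+c_2z^{(k)}_2\le\eta\sum_{j<k}\big(\varepsilon-q_2^{(j)}\big)+C\le\eta k\varepsilon+C.\tag{19}$$

**(3) Choosing the preference.** Suppose that $\varepsilon\le1/4$ and $\|q^{(k)}-q^\varepsilon\|_\infty\le\varepsilon/2$. Then $\pi_k(0)\in[\frac12,1]$, so $z_1^{(k)}\le\log\varepsilon$ and $z_2^{(k)}\ge\log(\varepsilon/2)$. Inequality (19) then implies
$$8\tau\log(1/\varepsilon)\le\eta k\varepsilon+C.$$
For $\varepsilon=\tau\log k/(\eta k)$, the left side is $(8-o(1))\tau\log k$ and the right side is $\tau\log k+C$. This is impossible for large $k$.

Hence, at the preference $\omega^\varepsilon$ with this choice of $\varepsilon$,
$$\|q^{(k)}-q^\varepsilon\|_\infty>\frac{\tau L\log k}{2k}.$$
This is the policy lower bound. Linear independence of $v_1$ and $v_2$ gives the return lower bound, and (16) gives the utility lower bound. ∎

## G Limitations

(i) The results concern tabular MOMDPs and exact updates. The policy results use the full support of $p_0$, as does [1].

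(ii) The numbers $\kappa$ and $\chi$ can be large. Theorem 3.1(c) shows that, for $m\ge3$, no bound uniform as $\tau\to0$ can avoid some dependence on the instance.

(iii) Theorem 4.3 is sharp in $k$, but we have not optimized its constant, which can grow very quickly as $\tau\to0$. For small $k$, the $O(1/k)$ bound of [1] may be numerically smaller.
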